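\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Exp}{\mathsf{Exp}}
\newcommand{\Nor}{\mathcal{N}}

\title{WOR with Fewer Words:\\ Smaller Sketches for Perfect $\ell_p$-Sampling Without Replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An $\ell_p$ sample without replacement (WOR) consists of $k$ distinct keys, drawn successively with probability proportional to the $p$-th power of the magnitude of their frequency. For signed data over $n$ keys, Cohen, Pagh, and Woodruff gave two-pass composable sketches of $O(k\log n)$ words for $p<2$ and $O(k\log^2 n)$ words for $p=2$. We obtain the same distribution on keys, up to total variation distance $1/\mathrm{poly}(n)$, in two passes with $O(k\sqrt{\log n}+\log^2 n)$ words for $p<2$ and $O((k+\log n)\log n\log\log n)$ words for $p=2$. With $r$ passes the first bound becomes $O(k\log^{1/r}n+\log^2 n)$. The samples come with unbiased estimates in place of exact frequencies, and we prove that exact frequencies in two passes require $\Omega(k\log n)$ words. The method also handles $p>2$, in one pass and in size $\tilde O(k^{2/p}n^{1-2/p})$, which is optimal up to logarithmic factors. Our main tool is a linear sketch whose errors are independent Gaussians with a prescribed variance.
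\end{abstract}

\section{Introduction}

A weighted sample is a small summary from which many statistics of a large dataset can be estimated. We consider unaggregated data, given as elements that each add a signed value to the frequency $\nu_i$ of a key $i\in[n]$. The task is to sample $k$ keys without replacement by the weights $|\nu_i|^p$. When the elements are streamed or distributed, this is done with composable sketches, whose size determines the storage and the communication.

\paragraph{The case for perfect samples:}
A small distortion in each draw accumulates over a large sample. We call a sampler \emph{perfect} if its entire output is within total variation (TV) distance $n^{-c}$ of a true WOR sample, for an arbitrarily large constant $c$. Such a sampler can replace a true one in any application.

\paragraph{The case for a second pass:}
Cohen, Pagh, and Woodruff~\cite{CPW} introduced sketches for WOR $\ell_p$ sampling of signed data. Their two-pass method uses $O(k\log n)$ words for $p<2$ and $O(k\log^2n)$ words for $p=2$, and fails with probability $3e^{-k}+1/\mathrm{poly}(n)$ \cite[Theorem 4.1]{CPW}. They also gave a one-pass method of nearly the same size, and proved that one pass requires $\Omega(k\log n)$ words for $k$ up to a small power of $n$. The sample itself occupies only $k$ words. We show that a second pass allows sketches well below the one-pass lower bound.

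\paragraph{Related work.}
Single approximate $\ell_p$ samples were studied in~\cite{MW,AKO,JST}. Jayaram and Woodruff~\cite{JW} made them perfect by duplicating keys. Later work obtained polylogarithmic update time at essentially the same size, for $p<2$~\cite{SWZ} and for $p=2$~\cite{WZ}. Woodruff, Xie, and Zhou~\cite{WXZ} treated $p>2$ with $\tilde O(n^{1-2/p})$ words per draw. Smaller sketches are known for positive data and $p\le1$~\cite{PW}. For signed data we know of no published perfect sampler that improves on the two-pass sizes of~\cite{CPW}.

Adaptivity is known to help in sparse recovery. Indyk, Price, and Woodruff~\cite{IPW} locate a large coordinate by repeatedly raising its signal-to-noise ratio, and Kamath and Price~\cite{KP} obtained bounds of the form $k\log^{1/r}n$ for few rounds. We use their idea in one subroutine. Sparse recovery may miss individual keys, so it does not by itself produce a perfect sample.

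\paragraph{Contributions:}
Table~\ref{tab} lists our bounds. In two passes we save a factor of $\sqrt{\log n}$ for $p<2$ and $k\ge\log^{3/2}n$, and a factor of $\log n/\log\log n$ for $p=2$. For $p>2$ we reduce the dependence on the sample size from $k$ to $k^{2/p}$, and show that this exponent is optimal.

\begin{table}[ht]
\centering
\begin{tabular}{ll|ll|l}
$p$ & passes & previous & this paper & \\ \hline
$p<2$ & $2$ & $(k+\log n)\log n$ \cite{CPW} & $k\sqrt{\log n}+\log^2n$ & Thm.~\ref{two}\\
$p<2$ & $r\ge3$ & $(k+\log n)\log n$ \cite{CPW} & $k\log^{1/r}n+\log^2n$ & Thm.~\ref{more}\\
$p=2$ & $2$ & $(k+\log n)\log^2 n$ \cite{CPW} & $(k+\log n)\log n\log\log n$ & Thm.~\ref{two}\\
$p>2$ & $1$ & $k\,n^{1-2/p}\,\mathrm{polylog}\,n$ \cite{CPW,WXZ} & $(k+\log n)^{2/p}n^{1-2/p}\log n$ & Thm.~\ref{one}
\end{tabular}
\caption{Sketch size in words, up to constants, for a perfect WOR sample of $k$ keys from signed data.}\label{tab}
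\end{table}

The two-pass method of~\cite{CPW} has two features that ours lacks. It returns the sample determined by prescribed hash values, whereas our guarantee concerns the distribution. It also returns exact frequencies, whereas we return unbiased estimates (Theorem~\ref{est}) and need one more pass for exact frequencies. The second difference is unavoidable for $p<2$ (Theorem~\ref{exact}). As in \cite[Theorem 4.1]{CPW}, we assume shared random hash functions that are not counted in the size. We bound size only, and do not optimize constants or decoding time.

\section{Preliminaries}

Element values are integers, and all partial sums have magnitude $n^{O(1)}$. We write $L=\ln n$, and a word has $O(L)$ bits. In each pass our sketches compute linear measurements of $\nu$, chosen using the results of earlier passes, so they are composable. The power $p>0$, the number of passes $r$, and the error exponent are constants. We take $k\le n$ and $n$ large, and $C$ denotes a sufficiently large constant. An event holds \emph{whp} if it fails with probability $n^{-c}$ for a constant $c$ as large as we wish. Put
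\[
K=\lceil C(k+L)\rceil,\qquad
D=\begin{cases}K&p<2,\\ KL&p=2,\\ K^{2/p}n^{1-2/p}&p>2,\end{cases}
\qquad Q(y)=\sum_j\min\{1,y_j^2\}.
\]
A vector with $Q(y)\le q$ is within Euclidean distance $\sqrt q$ of a vector with at most $q$ nonzero entries.

\subsection{Sampling by arrival times (ppswor)}

Let $w_i=|\nu_i|^p$, and give each key an independent \emph{arrival time} $T_i\sim\Exp[w_i]$, which is infinite if $w_i=0$. The \emph{$p$-ppswor sample} consists of the first $k$ keys to arrive, their times, and the $(k+1)$-st time $\tau$. Its keys form a successive weighted sample without replacement, and $T_i^{-1/p}$ is the magnitude of the transformed frequency of~\cite{CPW}. Our TV guarantees cover the times as well as the keys. The usual unbiased estimate of $|\nu_i|^\alpha$ is $0$ for a key outside the sample, and for a sampled key it is
\begin{equation}\label{HT}
g(|\nu_i|),\qquad\text{where } g(\zeta)=\frac{\zeta^\alpha}{1-\exp(-\tau\zeta^p)} .
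\end{equation}

\subsection{Probabilistic tools}

By Chernoff bounds, a sum of independent $[0,1]$ variables with total mean $\mu$ is whp $O(\mu+L)$, and is whp within $\mu/4$ of $\mu$ when $\mu\ge CL$. The same holds for the sum of a $[0,1]$-valued function over a Poisson process. For independent random signs,
\begin{equation}\label{signs}
\E\min\Big\{1,\Big(\sum_j\pm a_j\Big)^2\Big\}\le Q(a).
\end{equation}
This is trivial if some $|a_j|\ge1$, and otherwise it is the formula for the variance. For a Poisson process $\eta$ with intensity $\mu$ we use the marking theorem and Mecke's formula, $\E\sum_{a\in\eta}f(a,\eta)=\int\E f(a,\eta\cup\{a\})\,d\mu(a)$~\cite{LP}.

\begin{lemma}[Nacu and Peres {\cite[Theorem 2, Proposition 21]{NP}}]\label{factory}
Let $I\subset(0,1)$ be a closed interval and let $f:I\to(0,1)$ be real analytic. There is a procedure that turns independent coins with an unknown heads probability $\pi\in I$ into a coin with heads probability exactly $f(\pi)$. The number of coins it uses has exponential tails, uniformly in $\pi$.
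\end{lemma}

In particular, $j$ output coins whp consume $O(j+L)$ input coins.

\subsection{The Poisson transform}

Given a \emph{horizon} $\lambda\ge1$, a random hash assigns to each key $i$ an independent rate-one Poisson process on $(0,\lambda]$. Each \emph{point} $a=(i,t)$ gets a random sign and the \emph{value}
\[
v_a=\pm\,\nu_i\,t^{-1/p}.
\]
The vector $v$ is a known linear image of $\nu$. This is a truncated, continuous form of the duplication in~\cite{JW,SWZ}.

\begin{lemma}\label{energy}
We have $Q(\nu)\le\E Q(v)$. If $p<2$, then $\E Q(v)\le\frac2{2-p}\sum_i\min\{\lambda,w_i\}$. If $p\ge2$, $\lambda=O(1)$, there are $O(n)$ keys, and $\sum_i\min\{1,w_i\}=O(K)$, then $\E Q(v)=O(D)$.
\end{lemma}
\begin{proof}
A key of weight $w$ contributes $\int_0^\lambda\min\{1,(w/t)^{2/p}\}\,dt$, which lies between $\min\{1,w^{2/p}\}$ and $\lambda$. For $p<2$ the integral over $(0,\infty)$ equals $2w/(2-p)$. Now let $w\le1$ and $\lambda=O(1)$. For $p=2$ the integral is $w(1+\ln(\lambda/w))=O(wL+1/n)$. For $p>2$ it is $O(w^{2/p})$, and we sum using H\"older's inequality.
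\end{proof}

We add $10K$ \emph{padding keys} of frequency $n^{-C}$ to the data. Whp they arrive after every original key of nonzero frequency, and in the final output we replace their times by $\infty$. Otherwise they are treated as ordinary keys. Let $\phi(\theta)=\sum_i(1-e^{-|\nu_i/\theta|^p})$.

\begin{lemma}\label{scale}
A one-pass sketch whp finds a scale $\theta$ with $K\le\phi(\theta)=O(K)$. It has $O(L)$ words for $p\le2$ and $O(DL)$ words for $p>2$.
\end{lemma}

The proof is in Appendix~\ref{app:scale}. After the first pass we divide all measurements by $\theta$, and at the end we divide the arrival times by $\theta^p$. Conditioning on $\theta$, we may therefore assume
\begin{equation}\label{norm}
\sum_i(1-e^{-w_i})\ge K,\qquad \sum_i\min\{1,w_i\}=O(K).
\end{equation}

\section{Overview}

The large points of the Poisson transform have a useful symmetry. Leave aside the keys so heavy that the horizon matters. Given the values of the remaining large points, their keys are independent weighted draws. Hence any rule that selects points by their values alone yields exact samples, even if it misses some points. The errors of a heavy hitters sketch, however, depend on the keys as well. The following theorem removes that dependence.

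\begin{theorem}[Gaussian views]\label{view}
There is a constant $C_0$ such that the following holds for even $m\ge C_0$. Let $\mathcal F$ be a family of at most $e^m$ subspaces, each of dimension less than $m/2$. Let $y$ be within distance $\Delta$ of one of them, and let $\sigma>0$ satisfy $\sigma^2\ge C_0\Delta^2/m$. From $3m$ independent Gaussian measurements of $y$, a decoder that knows $\mathcal F$ and $\sigma$ can output a vector whose law, over the measurements and the decoder's coins, is within TV distance $e^{-m/C_0}$ of $\Nor(y,\sigma^2I)$.
\end{theorem}

We prove this in Appendix~\ref{app:view}, and call the output a \emph{view of $y$ with noise $\sigma$}. By linearity we can subtract a known offset $y_0$ before decoding and add it back afterwards. If $y-y_0$ is within distance $\Delta$ of the span of some $t$ out of $d$ known vectors, a view with error $n^{-c}$ therefore costs
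\begin{equation}\label{cost}
O\big(t\log(2+d/t)+\Delta^2/\sigma^2+L\big)\quad\text{words.}
\end{equation}
Appendix~\ref{app:prec} checks that one word per measurement suffices. Each view has its own Gaussian matrices, which are used for nothing else. The offset may be computed after the pass, from other sketches.

A good offset makes a view cheaper and has no effect on its law. We can therefore obtain the offset from a biased procedure that sometimes misses keys. We use the following one, which is based on~\cite{IPW,KP} and is proved in Appendix~\ref{app:loc}.

\begin{lemma}[Locator]\label{loc}
Fix $a\in(0,2]$ and $r\ge2$. Let $z$ have $n^{O(1)}$ entries and satisfy $\sum_i\min\{1,|z_i|^a\}\le q$, where $q\ge L$. An $r$-pass sketch of $O(qL^{1/r})$ words determines a set $U$ after the first pass, and a vector $\hat z$ supported on $U$ after the last. Whp there is a set $X$ of $O(q/L^2+L)$ exceptional keys such that
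\[
|z_i|<1/8\ \text{ for all } i\notin U\cup X,\qquad\text{and}\qquad \sum_{i\in U\setminus X}|z_i-\hat z_i|^a\le q/L^2 .
\]
\end{lemma}

To tell large points from small ones whp we need $\sigma^2\approx1/L$. By~\eqref{cost}, the small points then cost $L$ times their sum of squares. We use the first pass to discard most of them, by a rule that looks only at values.

\section{Two-pass Sampling}\label{sec:two}

Let $h=L^{1/4}$ if $p<2$ and $h=2$ if $p=2$, and use the horizon $\lambda=h^p$. By~\eqref{norm} we can fix in advance an even number $M=\Theta(\lambda K)$ with
\begin{equation}\label{M}
M\ge K\qquad\text{and}\qquad M\ge\sum_i\min\{\lambda,w_i\}.
\end{equation}
We add $M$ \emph{clock keys} of frequency $1$, which serve as a known reference weight. They are not included in $\nu$, \eqref{norm}, or~\eqref{M}, but their points are included in $v$. By Lemma~\ref{energy} we can fix $q=\Theta(\lambda D)$ with $\E Q(v)\le q$. Each point is hashed independently to one of $N=\lceil qL^4\rceil$ \emph{classes}, and $y_c$ is the sum of the values in class $c$. Let $\beta_i$ be the maximum of $1$ and the multipliers $t^{-1/p}$ of key $i$, and let $z_i=\beta_i\nu_i$. Finally, let $d_0=\lceil CL\rceil$.

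\begin{itemize}
\item \textbf{Pass I:} Sketch the scale and the class sums $y$. If $p<2$, also start the locator on $z$, with $a=r=2$. After the pass, rescale, insert the clock keys, and decode a view $\tilde y$ with noise $(C\log L)^{-1/2}$. \emph{Select} the classes with $|\tilde y_c|\ge1/2$, and abort if there are more than $Cq$ of them. The points in selected classes are \emph{retained}.
\item \textbf{Pass II:} Finish the locator. Take a view $\tilde v$ of the retained values with noise $1/\sqrt{d_0}$. Take two independent views $\tilde\nu,\tilde\nu'$ of $\nu$ with noise $h/(8\sqrt{d_0})$. The locator only supplies offsets for these views.
\item \textbf{Producing a sample:} A non-clock key is \emph{heavy} if $|\tilde\nu_i|\ge h/4$, and all other keys are \emph{light}. \emph{Mark} the retained points of light keys that have $|\tilde v_a|\ge1$. List their keys, with multiplicity, in random order. Generate arrival times for light keys from this list (Lemma~\ref{light}) and for heavy keys from $\tilde\nu'$ (Lemma~\ref{heavy}). Return the first $k$ non-clock keys, their times, and the next such time.
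\end{itemize}

\begin{theorem}\label{two}
The two-pass method returns a perfect $p$-ppswor sample of size $k$. It uses $O(k\sqrt{\log n}+\log^2n)$ words for $0<p<2$, and $O((k+\log n)\log n\log\log n)$ words for $p=2$.
\end{theorem}

We first analyze the \emph{ideal execution}, in which the four views above have exactly Gaussian noise, independent of everything else. The locator plays no part in it. The classes are i.i.d.\ Poisson processes. The intensity $\mu$ of the values in one class satisfies, by the choice of $N$ and by~\eqref{signs},
\begin{equation}\label{class}
\E\min\{1,y_c^2\}\le\int\min\{1,u^2\}\,d\mu(u)\le L^{-4}.
\end{equation}

In the next three lemmas we condition on $\tilde\nu$ and assume $\|\tilde\nu-\nu\|_\infty\le h/100$, which holds whp. Every light key then has frequency at most $h/2$ in magnitude. By~\eqref{M}, the total weight $W$ of the light keys, including the clock keys, lies in $[M,2M]$.

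\begin{lemma}\label{list}
The list can be coupled with an infinite i.i.d.\ sequence of light keys, with probabilities $w_i/W$, so that whp it is a prefix of that sequence of length at least $2^{-p-1}M$.
\end{lemma}
\begin{proof}
Call a point \emph{eligible} if its key is light and $|v_a|\ge1/2$. A point $(i,t)$ has magnitude at least $u$ exactly when $t\le w_iu^{-p}$. For light $i$ and $u\ge1/2$ we have $w_iu^{-p}\le\lambda$. So the expected number of such points is exactly $w_iu^{-p}$, a function of $i$ times a function of $u$.

Condition on the values, classes, and noise terms of all points, on the class noise, and on which points are eligible, but not on their keys. By the marking theorem, the keys of the eligible points are i.i.d.\ with probabilities $w_i/W$. The conditioning determines which eligible points are marked. Whp every noise term in $\tilde v$ has magnitude at most $1/2$, and then every marked point is eligible. This gives the coupling.

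For the length, consider the following event for one class. It has exactly one point of magnitude at least $1$. That point belongs to a light key and has magnitude at least $2$. The other values sum to at most $1$ in magnitude, and the noise terms of the class and of the point have magnitude at most $1/4$. By~\eqref{class} this event has probability $(1-o(1))2^{-p}W/N$, and it produces a marked point. The $N$ classes are independent and $W\ge M\ge K$, so a Chernoff bound finishes the proof.
\end{proof}

\begin{lemma}\label{light}
There is a constant $\tau_0\in(0,1]$, depending only on $p$, such that the list suffices to generate independent Poisson processes of rates $w_i$ on $[0,\tau_0]$ for all light keys, up to TV distance $n^{-c}$.
\end{lemma}
\begin{proof}
Suppose first that we read from the infinite sequence. An entry is one of the first $M/2$ clock keys with probability $\pi=M/(2W)\in[1/4,1/2]$. Lemma~\ref{factory} turns these coins into coins with heads probability $1/(8\pi)=W/(4M)$. Generate a Poisson process of the known rate $4M$ and thin it with these coins. The result has rate $W$. Labeling each surviving arrival with a fresh entry of the sequence gives the required processes.

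Whp this reads $O(\tau_0M)+O(L)$ entries. Choose $\tau_0$ small and then the constant in $K$ large, so that this is at most $2^{-p-1}M$. By Lemma~\ref{list} the list is then long enough.
\end{proof}

\begin{lemma}\label{heavy}
From $\tilde\nu'$ we can generate independent times $T_i\sim\Exp[w_i]$ for all heavy keys, up to TV distance $n^{-c}$.
\end{lemma}
\begin{proof}
Let $b=\tilde\nu_i$ for a heavy key $i$. It has the sign of $\nu_i$, so assume both are positive. Draw standard Gaussians $\xi_1,\dots,\xi_{d_0}$ with average $\bar\xi$, and put $Y_j=\tilde\nu'_i+\frac h8(\xi_j-\bar\xi)$. Computing covariances shows that the $Y_j$ are independent $\Nor(\nu_i,h^2/64)$ variables. The events $Y_j>b$ are thus independent coins with heads probability $\Phi(u)$, where $\Phi$ is the standard normal distribution function and $u=8(\nu_i-b)/h\in[-0.08,0.08]$.

Lemma~\ref{factory} converts them to coins with heads probability $(1+u)/2$. Toss such a coin with probability $h/(8b)\le1/2$, and a fair coin otherwise. This gives heads probability $\nu_i/(2b)\in[0.48,0.52]$. Applying Lemma~\ref{factory} with $f(\pi)=\pi^p$ gives heads probability $w_i/(2b)^p\ge3^{-p}$. Thin a Poisson process of rate $(2b)^p$ with these coins, and let $T_i$ be the first survivor.

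Whp $O(L)$ coins are used at each of these levels, so $d_0$ initial coins suffice. Different keys use independent coordinates of $\tilde\nu'$.
\end{proof}

The last lemma shows that Pass I discards most of the sum of squares of the small points.

\begin{lemma}\label{filter}
In the ideal execution, whp $Q(y)=O(q)$, the number of selected classes is $O(q)$, and the retained values of magnitude less than $1/8$ have sum of squares $O(q/L^2+L)$.
\end{lemma}
\begin{proof}
The noise of a class exceeds $1/4$ in magnitude with probability at most $L^{-4}$. With~\eqref{class} this gives $\Pr[|\tilde y_c|\ge3/8]\le65L^{-4}$. The first two claims now follow from Chernoff bounds.

Let $Z_c$ be the sum of squares of the values in class $c$ of magnitude less than $1/8$, and let $S_c$ indicate that $c$ is selected. By~\eqref{class}, $\E e^{2Z_c}=\exp\int_{|u|<1/8}(e^{2u^2}-1)\,d\mu=O(1)$. Mecke's formula and the Cauchy--Schwarz inequality give
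\[
\E e^{S_cZ_c}-1\le\E[S_cZ_ce^{Z_c}]
=\int_{|u|<1/8}u^2e^{u^2}\,\E\big[e^{Z_c}\mathbf 1\{|\tilde y_c+u|\ge1/2\}\big]\,d\mu(u)=O(L^{-4}\cdot L^{-2}).
\]
By independence, $\E\exp(\sum_cS_cZ_c)\le\exp(O(q/L^2))$. Markov's inequality gives the third claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{two}]
In the ideal execution the list and $\tilde\nu'$ are independent given $\tilde\nu$. By Lemmas~\ref{light} and~\ref{heavy}, we can couple the execution with independent times $T_i\sim\Exp[w_i]$ so that whp it knows every $T_i\le\tau_0$. By concavity and~\eqref{norm}, the expected number of non-clock keys that arrive by $\tau_0$ is at least $\tau_0K$. Whp there are more than $k$ of them, so the ideal execution returns a perfect sample.

Now replace the real views by ideal ones, in the order in which they are decoded. By Theorem~\ref{view}, each replacement costs $n^{-c}$ in TV distance, plus the probability that its distance condition fails when the earlier views are ideal. It remains to verify these conditions at the claimed size.

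By Lemma~\ref{filter} and~\eqref{cost}, the view $\tilde y$ and the list of selected classes cost $O(q\log L)$ words. This is $O(KL\log L)$ for $p=2$. For $p<2$ it is $O(KL^{p/4}\log L)=O(K\sqrt L)$.

\emph{Pass II for $p=2$.} By~\eqref{norm} and $M=O(K)$, whp only $O(K)$ points have magnitude at least $1/8$. Lemma~\ref{filter} bounds the other retained points, so $\tilde v$ costs $O(KL+L(q/L^2+L))=O(KL)$ words. Since $Q(\nu)=O(K)$, the views of $\nu$ also cost $O(KL)$ words.

\emph{Pass II for $p<2$.} Lemma~\ref{energy} with horizon $1$ gives $Q(z)=O(K)$ whp. The locator therefore costs $O(K\sqrt L)$ words, and $|X|=O(K/L^2+L)$. Put $\hat\nu_i=\hat z_i/\beta_i$. Let $A$ be the known matrix that maps frequencies to retained values. Its columns have disjoint supports. As the offset for $\tilde v$ we use $A\hat\nu$ together with the known values of the clock points. The remainder $A(\nu-\hat\nu)$ has three parts.
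\begin{itemize}
\item The keys in $X$ contribute a vector in the span of $|X|$ columns of $A$.
\item Whp every key has $O(L)$ points, each with multiplier at most $\beta_i$. So the keys in $U\setminus X$ contribute squared norm $O(L)\sum_{i\in U\setminus X}(z_i-\hat z_i)^2=O(K/L)$.
\item Every other key has $\hat\nu_i=0$, and its values have magnitude at most $|z_i|<1/8$. By Lemma~\ref{filter} these keys contribute squared norm $O(q/L^2+L)$.
\end{itemize}
By~\eqref{cost}, $\tilde v$ costs $O(K+q/L+L^2)$ words. Outside $X$, the vector $\nu-\hat\nu$ has squared norm at most $O(K/L^2)+Q(z)=O(K)$. With offset $\hat\nu$, the views of $\nu$ therefore cost $O(|X|L+KL/h^2)$ words. The total is $O(K\sqrt L+L^2)=O(k\sqrt L+L^2)$.
\end{proof}

\subsection{More passes}

\begin{theorem}\label{more}
For $0<p<2$ and every constant $r\ge3$, an $r$-pass sketch of $O(k\log^{1/r}n+\log^2n)$ words returns a perfect $p$-ppswor sample of size $k$.
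\end{theorem}
\begin{proof}
Take $h=\sqrt L$, so $\lambda=L^{p/2}$, and run the locator on $z$ for $r$ passes. It costs $O(KL^{1/r})$ words, and the views of $\nu$ now cost $O(K+L^2)$. Only the view of the class sums has become too expensive, because a large key has about $\lambda$ large points. We keep most such keys out of the classes.

Run a second, independent locator on $\nu$ itself, with $a=p$, and denote its sets and output by $U_0,X_0,\hat\nu^0$. They are independent of the points, and $U_0$ is known after the first pass. We form one list for $U_0$ and one for its complement, each with its own clock keys.

\emph{Keys outside $U_0$.} For these keys, $\sum_i\min\{\lambda,w_i\}\le O(K)+\lambda|X_0|=O(K+\lambda L)$. We can thus take $M$ and $q$ to be $\Theta(K+\lambda L)$. Compute their class sums in pass $2$ and view their retained points in pass $r$, as in Theorem~\ref{two}. This costs $O(q\log L+K+L^2)=O(K\log L+L^2)$ words.

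\emph{Keys in $U_0$.} Use $M=\Theta(\lambda K)$ clock keys and retain all points. As the offset, use the transform of $\hat\nu^0$ and the known clock values. We have $\sum_{i\in U_0\setminus X_0}|\nu_i-\hat\nu^0_i|^p=O(K/L^2)$. By Lemma~\ref{energy}, the transform of this residual whp has $Q=O(K/L^2+L)$. The keys of $X_0$ add $O(K/L^2+L)$ columns. So the view costs $O(K+L^2)$ words. Lemma~\ref{list} still holds when all points are retained: the coupling is unchanged, and the number of points of light keys with magnitude at least $2$ is Poisson with mean $2^{-p}W$.

Given $U_0$ and $\tilde\nu$, the two lists are independent in the ideal execution. Apply Lemma~\ref{light} to each and conclude as before.
\end{proof}

\section{One-pass Sampling and Estimates}

Without the filtering step the method needs one pass and works for every power. For $p\le2$ the resulting size also follows from~\cite{CPW,JW}. The new case is $p>2$.

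\begin{theorem}\label{one}
For every $p>0$, a one-pass sketch of $O(DL)$ words returns a perfect $p$-ppswor sample of size $k$. For $p>2$ this is $O((k+\log n)^{2/p}n^{1-2/p}\log n)$ words.
\end{theorem}
\begin{proof}
Take $h=2$ and $M=\Theta(K)$, and retain all points. Rescale and insert the clock keys after the pass. By Lemma~\ref{energy}, whp $Q(v)$ and $Q(\nu)$ are $O(D)$, so the views $\tilde v,\tilde\nu,\tilde\nu'$ cost $O(DL)$ words. Lemma~\ref{list} holds with all points retained, as noted above. Its proof and those of Lemmas~\ref{light} and~\ref{heavy} are valid for every $p>0$. We conclude as in Theorem~\ref{two}.
\end{proof}

The estimate~\eqref{HT} needs exact frequencies, and substituting approximate ones introduces a bias \cite[Theorem 5.1]{CPW}. Gaussian noise of known variance lets us avoid it. We use complex noise with rotational symmetry, an idea from moment estimation~\cite{KNPW}.

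\begin{theorem}\label{est}
Fix $\alpha>0$. With a constant factor more words, each of our methods also returns estimates of $|\nu_i|^\alpha$ that vanish outside the sample. Up to TV distance $n^{-c}$ in the joint output, the estimates are unbiased and have variance at most
\[
\big(1+O(1/\log n)\big)V_i+O(1/\log n)\,|\nu_i|^{2\alpha},
\]
where $V_i$ is the variance of the exact estimate~\eqref{HT}.
\end{theorem}
\begin{proof}
Take one more independent view of $\nu$ and one of the retained values. Whp each sampled key either is heavy, with $|\nu_i|\ge h/5$, or has a marked point of magnitude at least $1/2$. In the latter case we divide that point's new noisy value by its known signed multiplier. In both cases we obtain $\nu_i+\sigma_i\xi_i$, where $\sigma_i\le2|\nu_i|/\sqrt{d_0}$ is known and $\xi_i$ is a fresh standard Gaussian. Whp this reveals the sign of $\nu_i$, so assume $\nu_i>0$.

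Draw another standard Gaussian $\xi_i'$, let $\zeta=\nu_i+\sigma_i(\xi_i+\sqrt{-1}\,\xi'_i)$, and output $\operatorname{Re}g(\zeta)$. For a small constant $\epsilon=\epsilon(p)$, whp $|\zeta-\nu_i|\le\epsilon\nu_i$, and we condition on this event. On this disc $\omega=\tau\zeta^p$ has $|\arg\omega|\le\pi/4$. So $g$ is holomorphic there, and
\[
|\zeta g'(\zeta)/g(\zeta)|\le\alpha+p\,|\omega/(e^\omega-1)|=O(1)
\]
uniformly in $\tau$. The law of $\zeta$ is invariant under rotation about $\nu_i$. By the mean value property, the output has conditional mean $g(\nu_i)$. By the derivative bound, its conditional variance is $O(g(\nu_i)^2/L)$. The law of total variance completes the proof.
\end{proof}

\section{Lower Bounds}

Both bounds hold for arbitrary streaming algorithms with free shared randomness. The first shows that for $p<2$ the size in \cite[Theorem 4.1]{CPW} is optimal if exact frequencies are required. It uses geometrically growing levels, as in~\cite{DIPW,JST}.

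\begin{theorem}\label{exact}
Let $p>0$ and $k\le n^{1/3}$. Suppose the output of a two-pass algorithm is within TV distance $1/100$ of a WOR $\ell_p$ sample of $k$ keys together with their exact frequencies. Then it uses $S=\Omega(k\log^2n)$ bits.
\end{theorem}
\begin{proof}
Let $\ell=\lfloor L\rfloor$. Take $\ell k$ disjoint blocks of $b=\lfloor n/(\ell k)\rfloor$ keys, indexed by $(j,t)\in[\ell]\times[k]$. Three players supply the stream in the following order.
\begin{itemize}
\item Carol adds a uniform vector $Z\in\{0,1\}^n$.
\item Alice picks a uniform key $X_{j,t}$ in each block and adds $2\lceil n^{1/p}\rceil\Gamma^j$ to it, where $\Gamma=\Gamma(p)$ is a large integer.
\item Bob knows a uniform level $J\in[\ell]$ and Alice's keys $X_{>J}$ on the higher levels. He cancels her additions to those keys.
\end{itemize}
For large $\Gamma$, each of the first $\lceil k/2\rceil$ true draws is one of Alice's level-$J$ keys with probability at least $0.99$. Let $Y=X_{J,t}$ for a uniform $t$. Guess $Z_Y$ from the parity of the reported frequency if $Y$ is reported, and at random otherwise. The guess is correct with probability at least $\frac12+\frac12\cdot0.495-0.01>0.72$.

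Let $\Pi$ consist of the shared randomness, the two memory states that Carol sends, and the one she receives between the passes. This is the transcript of a protocol between Carol and the other two players, whose inputs are independent of hers. Hence $Z$ is independent of $(X,J,t)$ given $\Pi$. The output is determined by $(\Pi,X,J)$.

Let $P$ be the set of keys $i$ with $\Pr[Z_i=1\mid\Pi]\notin[0.4,0.6]$. The guess is correct with probability at most $0.6+0.4\Pr[Y\in P]$, so $\Pr[Y\in P]\ge0.3$. Also $\sum_iI(Z_i;\Pi)\le I(Z;\Pi)\le3S$, so $\E|P|=O(S)$. By Markov's inequality, with probability at least $0.2$ we have both $Y\in P$ and $|P|\le CS$.

The set $P$ is determined by Alice's first message, $Z$, the shared randomness, $J$, and $X_{>J}$. Apply Fano's inequality for lists to each $X_{j,t}$, conditioned on $Z$, the randomness, and $X_{>j}$. The $X_{j,t}$ are independent and the message has $S$ bits, so summing with the chain rule gives
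\[
S\ge\ell k\Big(0.2\log_2\frac b{CS}-1\Big).
\]
If $S\le kL^2$ then $b/S=n^{\Omega(1)}$, and the right side is $\Omega(kL^2)$.
\end{proof}

The second bound shows that Theorem~\ref{one} is optimal for $p>2$ up to logarithmic factors. It adapts the usual reduction for frequency moments~\cite{BJKS}.

\begin{theorem}
Let $p>2$ and $k\le n^{0.99}$. Sampling $k$ keys WOR within TV distance $1/100$ in a constant number of passes requires $S=\Omega(k^{2/p}n^{1-2/p})$ bits.
\end{theorem}
\begin{proof}
Suppose $t$ players hold subsets of $[n]$ that are pairwise disjoint, except possibly for one element common to all. Deciding whether that element exists requires $\Omega(n/t)$ bits of randomized communication~\cite{Gro,Jay}. Take $t=\lceil(10n/k)^{1/p}\rceil$ and stream the sets. A common element has weight at least $10n/k$, and all other keys together have weight at most $n$. A true sample misses it with probability at most $(1+10/k)^{-k}\le1/11$. The players can check the sampled keys with $O(k\log n)$ bits. Hence $O(tS+k\log n)\ge\Omega(n/t)$. Since $k\log n=o(n/t)$, we get $S=\Omega(n/t^2)$.
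\end{proof}

\subsection*{Conclusion}
For $p<2$, a second pass brings the cost of a large perfect WOR sample from $\log n$ down to $\sqrt{\log n}$ words per key, and further passes continue to help. Gaussian views make this possible, because they let a biased recovery procedure reduce the size of a sketch without affecting its output distribution. We have not proved that the multi-pass bounds for $p\le2$ are optimal, and we do not know whether the additive $\log^2n$ term is needed.

\appendix

\section{Proof of Theorem~\ref{view}}\label{app:view}

We approximate $y$ and then estimate the residual. This order of steps is familiar from debiased regression~\cite{ZZ}, where the errors are asymptotically normal. Here we need the entire joint law, with exponentially small error. The first lemma is a form of recovery at high signal-to-noise ratio; compare~\cite{PrW}.

\begin{lemma}\label{approx}
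Let $m\ge8$ be even, and let $y$ be within distance $\Delta$ of the union of $F$ known subspaces of dimension less than $m/2$. From $m$ Gaussian measurements we can find $\hat y$ in the union such that $\|y-\hat y\|\le4e^3F^{2/m}\Delta$ with probability $1-e^{-\Omega(m)}$.
\end{lemma}
\begin{proof}
Let $G$ be the measurement matrix, and let $\hat y$ minimize $\|Gy-G\hat y\|$ over the union. Comparing with the point nearest to $y$, the minimum is at most $2\sqrt m\,\Delta$ with probability $1-e^{-\Omega(m)}$.

For $t\ge1$, a standard Gaussian matrix with $m$ rows and at most $m/2$ columns has smallest singular value below $\sqrt m/(2et)$ with probability at most $t^{-m/2}$ \cite[Proposition 10.4]{HMT}. Apply this with $t=e^2F^{2/m}$ to $G$ restricted to $V+\mathrm{span}(y)$, for each subspace $V$. Except with probability $e^{-m}$, we get $\|y-\hat y\|\le2et\,\|G(y-\hat y)\|/\sqrt m$.
\end{proof}

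\begin{lemma}\label{tilt}
Let $m\ge8$ and $u'\sim\Nor(0,R^2I_m)$, where $R$ is unknown and $R^2\le m/160$. From $\rho=\|u'\|$ we can generate a number whose law is within TV distance $2e^{-m}$ of $\Nor(R^2,R^2)$.
\end{lemma}
\begin{proof}
Let $\omega$ be uniform on the sphere of radius $\rho$ in $\mathbb R^m$, and define a signed measure on $\mathbb R$ by
\[
\kappa_\rho(E)=\E\big[\mathbf 1\{\omega_1\in E\}\,e^{\omega_1}\cos\omega_2\big].
\]
The function $e^{\omega_1}\cos\omega_2$ is harmonic, so $\kappa_\rho$ has total mass $1$.

Given $\omega_1$, the other coordinates are uniform on a sphere of some radius $t\le\rho$ in $\mathbb R^{m-1}$. Hence
\[
\E[\cos\omega_2\mid\omega_1]=\Gamma(j+1)\,(2/t)^jJ_j(t),\qquad j=(m-3)/2,
\]
where $J_j$ is the Bessel function. Its first positive zero exceeds $j$ \cite[\S15.3]{Wat}, and $j\ge m/4$. So $\kappa_\rho$ is a probability measure when $\rho\le m/4$. In that case we sample from it, and otherwise we output $0$.

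Averaging over all $\rho$ turns $\omega$ into $u'$, whose coordinates are independent. Therefore
\[
\E\,\kappa_\rho(E)=e^{-R^2/2}\,\E\big[\mathbf 1\{u'_1\in E\}e^{u'_1}\big]=\Nor(R^2,R^2)(E).
\]
The event $\mathcal B=\{\rho>m/4\}$ has probability at most $\Pr[\chi^2_m>10m]\le e^{-3m}$. By the Cauchy--Schwarz inequality, the TV error is at most
\[
\Pr[\mathcal B]+\E[\mathbf 1_{\mathcal B}\,e^{u'_1}]\le e^{-3m}+e^{R^2-3m/2}\le2e^{-m}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{view}]
Use $m$ measurements to obtain $\hat y$ from Lemma~\ref{approx}, and condition on it. Let $x=(y-\hat y)/\sigma$ and $R=\|x\|$. Since $F^{2/m}\le e^2$ and $C_0$ is large, we may assume $R^2\le m/160$. The other measurements provide $u=Gx$ and $u'=G'x$, for independent Gaussian matrices $G,G'$ with $m$ rows. If $u=0$, then almost surely $x=0$, and we add fresh noise to $\hat y$.

Otherwise generate $\gamma$ from $u'$ by Lemma~\ref{tilt}. It is independent of $G$, and at a cost of $2e^{-m}$ we may assume $\gamma\sim\Nor(R^2,R^2)$. Let $\bar u=u/\|u\|$ and $\bar u^\perp=(-\bar u_2,\bar u_1,-\bar u_4,\bar u_3,\dots)$. Let $\psi$ be $\gamma/\|u\|$, clipped to $[-1,1]$. The decoder outputs
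\[
\hat y+\sigma G^{\mathsf T}b,\qquad\text{where } b=\psi\bar u+\sqrt{1-\psi^2}\,\bar u^\perp .
\]
With probability $1-e^{-\Omega(m)}$ we have $|\gamma|\le0.4R\sqrt m$ and $\|u\|\ge0.5R\sqrt m$. Then $|\psi|\le0.8$ and $\langle b,u\rangle=\gamma$.

Let $P$ be the projection orthogonal to $x$. Then $G=ux^{\mathsf T}/R^2+GP$, so on this event
\[
G^{\mathsf T}b=\frac\gamma R\cdot\frac xR+PG^{\mathsf T}b .
\]
Consider the right side without conditioning on the event. The matrix $GP$ is independent of $(u,\gamma)$, and $b$ is a unit vector determined by $(u,\gamma)$. So the second term is $\Nor(0,P)$ and is independent of $\gamma$. Since $\gamma/R\sim\Nor(R,1)$, the right side is exactly $\Nor(x,I)$. The output is therefore within TV distance $e^{-\Omega(m)}$ of $\Nor(y,\sigma^2I)$.
\end{proof}

\section{Finding the scale}\label{app:scale}

\begin{proof}[Proof of Lemma~\ref{scale}]
The function $\phi$ is decreasing, and by concavity $\phi(\theta/t)\le t^p\phi(\theta)$ for $t\ge1$.

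For $p\le2$ we estimate a characteristic function, as in~\cite{KNW,PW2}. Let $u=\sum_i\nu_iP_i^{1/p}S_i$. Here the $P_i$ are Poisson with mean $1/K$, the $S_i$ are stable with characteristic function $e^{-|t|^p}$, and all are independent. Then $\E\cos(u/\theta)=e^{-\phi(\theta)/K}$. Averaging $O(L)$ copies whp estimates this within $0.01$ for all powers of two $\theta$ in a polynomial range. Choose the largest $\theta$ whose estimate is at most $e^{-2}$. The padding keys ensure that one exists. Then $\phi(\theta)\ge K$ and $\phi(2\theta)\le3K$.

For $p>2$ we follow~\cite{CPW} and sketch $\nu^*_i=\nu_i/E_i^{1/p}$, with independent $E_i\sim\Exp[1]$. Define $\theta_1\ge\theta_3$ by $\phi(\theta_j)=jK$. The number of entries of $\nu^*$ with magnitude at least $\theta$ has mean $\phi(\theta)$. So whp the $2K$-th largest magnitude lies in $[\theta_3,\theta_1]$.

The integrand in Lemma~\ref{energy} is decreasing, so its average under $\Exp[1]$ is at most twice its integral over $(0,1]$. Hence whp $Q(\nu^*/\theta_3)=O(D)$. A \texttt{CountSketch} of $O(tL)$ words whp estimates every entry within $t^{-1/2}$ times the distance to the nearest $t$-sparse vector~\cite{CCF}. With $t=O(D)$ the error is at most $\theta_3/4$. Half the $2K$-th largest estimated magnitude then lies in $[3\theta_3/8,\theta_1]$, and we take it as $\theta$.
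\end{proof}

\section{The locator}\label{app:loc}

\begin{proof}[Proof of Lemma~\ref{loc}]
Let $s=L^{1/r}$ and $B=e^s$, so $B$ exceeds every fixed power of $L$. Note that $Q(z)\le q$. Call a key \emph{tiny} if $|z_i|<B^{-1/4}$. At most $qB^{1/2}$ keys are not tiny.

\emph{The first pass.} Hash the keys with random signs into $\lceil qB^2\rceil$ buckets, with sums $y'$. A bucket is \emph{crowded} if it has at least two non-tiny keys. The following statements hold whp.
\begin{itemize}
\item Crowded buckets contain $O(q/B+L)$ non-tiny keys in total. Indeed, each non-tiny key collides with an earlier one with conditional probability at most $B^{-3/2}$.
\item In every bucket, the tiny keys have signed sum at most $1/100$ in magnitude, Euclidean norm at most $B^{-1/5}$, and $\sum|z_i|^a\le B^{-a/5}$. This follows from Bernstein's inequality, since their expected sums of squares and of $a$-th powers are at most $B^{-2}$.
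\item $Q(y')=O(q)$. This follows from~\eqref{signs}, since the bucket sums are independent once the assignment to buckets is fixed.
\end{itemize}
Take a view of $y'$ with noise $(Cs)^{-1/2}$, which costs $O(qs)$ words by~\eqref{cost}. Select the buckets whose viewed magnitude is at least $1/16$, and let $U$ be their union.

Each noise term exceeds $1/32$ in magnitude with probability at most $B^{-2}$, independently. Only $O(q)$ buckets have $|y'_b|\ge1/32$, so whp $O(q)$ buckets are selected, and we abort otherwise. An uncrowded bucket that contains a key with $|z_i|\ge1/8$ is missed with probability at most $B^{-2}$. Whp only $O(q/B^2+L)$ such keys are missed. Put them in $X$, along with the non-tiny keys of crowded buckets. This gives the first claim of the lemma.

\emph{The later passes.} Treat each selected bucket independently, with $O(s)$ words. In pass $2$, estimate its norm within a factor of $2$ from $O(s)$ Gaussian measurements. If the estimate is at most $4B^{-1/12}$, set $\hat z=0$ on the bucket.

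In parallel, let $S_1$ be the bucket and proceed as follows in pass $j=2,\dots,r$. If $j<r$, hash $S_{j-1}$ with random signs into $\lceil e^{s^j}\rceil$ cells. If $j=r$, give each key of $S_{j-1}$ its own cell. In both cases there are $e^{O(s^j)}$ cells. Apply Lemma~\ref{approx} to the cell sums, with the coordinate axes as subspaces and $m\approx Cs$. Its approximation factor is at most $e^{s^{j-1}/100}$. Let $S_j$ consist of the keys in the returned cell. Unless the bucket was set to zero, the last approximation defines $\hat z$ on it.

Consider an uncrowded bucket with a correct norm estimate. If it was set to zero, its norm is at most $8B^{-1/12}$. Otherwise it has a unique non-tiny key $i$, and $|z_i|>B^{-1/12}$. We show by induction that, for $j<r$, the set $S_j$ contains $i$ and its other keys have norm at most $e^{-s^j/5}$. Each step fails with probability $B^{-\Omega(1)}$.

The claim holds for $j=1$. Suppose it holds for $j-1$. By Markov's inequality, the other keys contribute a vector of norm at most $e^{-s^{j-1}/10}$ to the cell sums of pass $j$. The returned vector is then within $2e^{-0.09s^{j-1}}\le B^{-1/12}$ of the contribution of $i$, so it names the cell of $i$. If $j<r$, the other keys in that cell have expected squared norm at most $e^{-s^j}$, and Markov's inequality gives the claim for $j$. If $j=r$, we obtain $|z_i-\hat z_i|\le B^{-1/12}$.

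By independence, whp $O(qB^{-\Omega(1)}+L)$ uncrowded buckets fail. Add to $X$ the non-tiny keys and the returned keys of all failed or crowded buckets. Then $|X|=O(q/L^2+L)$, and
\[
\sum_{i\in U\setminus X}|z_i-\hat z_i|^a\le O(q)\big(B^{-a/5}+(8B^{-1/12})^a\big)\le q/L^2.\qedhere
\]
\end{proof}

\section{Word size}\label{app:prec}

The nonzero frequencies, the scale, and the noise levels all lie between $n^{-O(1)}$ and $n^{O(1)}$. Whp every measurement coefficient has magnitude $n^{O(1)}$. Round the coefficient of each $\nu_i$ in each measurement to a multiple of a small inverse power of $n$. Each counter then fits in one word, and differs from the real measurement by at most $\eta$, an inverse polynomial as small as we wish. The decoder has the unrounded coefficients from the shared hash. Between passes we store only the scale and the indices of selected classes, buckets, and cells.

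The scale test and the norm estimates have enough slack to absorb this error. In Lemma~\ref{approx} it adds $O(F^{2/m}\eta)$, which is negligible because $F^{2/m}\le n^{O(1)}$ in all our uses.

For Theorem~\ref{view} we make three changes.
\begin{enumerate}
\item Append a known coordinate equal to $1$ to the residual $x$, so that $R\ge1$, and drop it from the output.
\item Add a uniform variable from $[0,\sqrt\eta]$ to the measured $\rho$. The true $\rho$ has a bounded unimodal density, so the resulting law is within TV distance $O(\sqrt{m\eta})$ of the true law. This suffices because $G'$ is used only through $\rho$.
\item Produce the view with noise $\sigma/\sqrt2$, and then add fresh Gaussian noise of the same level.
\end{enumerate}
When $|\psi|\le0.8$ and $\|u\|\ge0.5\sqrt m$, the vector $b$ is a Lipschitz function of $u$. So rounding moves $G^{\mathsf T}b$ by at most $\eta\,n^{O(1)}$ whp. The fresh noise turns this displacement into a TV error of the same order. These changes affect only constants.

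\end{document}
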